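\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\yy}{\mathsf{y}}
\newcommand{\MC}{\mathrm{MC}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sign}{sign}
\newcommand{\stmt}[1]{\medskip\noindent\textit{\textbf{#1.}}\ }

\title{Learning without an error signal:\\ Fixed random learning signals provably train\\ deep networks from an aligned initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct random target projection (DRTP) trains each hidden layer with a fixed random projection of the label, so that no hidden unit is told whether the network is right. We prove that this suffices to train deep fully-connected tanh networks, provided that they start from a data-independent low-rank initialization built from the projection matrices. All layers are updated simultaneously, and no error is computed anywhere. On every sufficiently long bounded data stream, with a learning rate set by its length, most layers are multicalibrated: their error is nearly uncorrelated with every bounded Lipschitz function of their own forecast and of any $r$ input coordinates. For fixed $r$ and a fixed number of classes, the required depth, width and stream length are polynomial, of large degree, in the input dimension and the inverse accuracy. For two classes and under any distribution of bounded inputs, it follows that the last layer learns monotone Lipschitz single-index models, as well as large-margin halfspaces with Massart noise. It also reaches an inverse-polynomial accuracy that polynomial-size fixed-feature models and one-hidden-layer networks with a linear readout cannot attain. The mechanism is saturation: a suitably initialized unit is plastic only where its fixed learning signal nearly equals a projection of the true error.
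\end{abstract}

\section{Introduction}

Backpropagation (BP) assigns credit by sending the output error backward through the transposed forward weights. A line of work has removed its ingredients one at a time. Feedback alignment replaces the transposed weights by fixed random matrices~\cite{Lillicrap}, and direct feedback alignment (DFA) projects the error straight to each layer~\cite{Nokland}. The direct random target projection (DRTP) algorithm of Frenkel, Lefebvre and Bol~\cite{Frenkel} removes the error itself. Each hidden layer receives a fixed random projection of the label and can be updated during the forward pass. Every unit then climbs its own correlation with a random function of the label, whatever the network predicts.

Two questions follow. The first is whether such a rule can have a learning guarantee: the analysis in~\cite{Frenkel} concerns update angles, for linear hidden layers and a single example. The second is whether it can make use of depth. In the experiments of~\cite{Frenkel}, a second hidden layer brings little, and the gap to DFA is attributed to the missing error magnitude, which later work restores through delayed feedback~\cite{Flugel}. Existing guarantees for deep networks do not answer these questions, because they rely on errors. These errors are backpropagated from a designed initialization in~\cite{Abbe}, minimized one layer at a time in~\cite{Daniely,Ren}, and computed by each neuron in~\cite{Veness}. Analyses that train one layer through label correlations still fit the next one by minimizing a loss~\cite{Nichani}.

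We answer both questions positively for a specific initialization. We keep the hidden-layer update of~\cite{Frenkel}, its fully-connected tanh layers and its uniformly distributed projection matrices. We choose the initial forward weights as a low-rank function of these matrices and of independent random numbers, and we replace the trained output layer by a fixed affine readout. For a fixed number of classes and with polynomial resources, we obtain three results. First, most layers are multicalibrated on every bounded data stream. Second, for two classes, the last layer has regret and distribution-free learning guarantees. Third, depth is put to use: DRTP learns functions that no polynomial-size one-hidden-layer network with a linear readout approximates as well, and a tree-shaped network learns Lipschitz compositional posteriors on a known tree. To our knowledge, these are the first guarantees beyond fixed-feature models for a deep network in which no error is computed.

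The guarantee that we aim for is not ours. Multicalibration is due to~\cite{HKRR}, Lipschitz calibration tests to~\cite{KF}, and the link with loss minimization to~\cite{Omni}. Multicalibration is known to result from boosting~\cite{LSBoost}, from feeding each forecast to the next learner~\cite{GHLN}, and from exact loss minimization over networks of most sizes~\cite{Blasiok}. Chains of simultaneously trained learners appear in online boosting~\cite{OGB}, and dedicated online algorithms have far better rates than ours~\cite{FP}. All these methods use the residual. Our contribution is to show that DRTP performs such a boosting without being given it.

\section{Results}

The network has $K$ fully-connected layers of $n$ units with activation $f=\tanh$. It receives a \emph{stream} of $T$ examples $(x^t,y^{*t})$, where $x^t\in[-1,1]^d$ and $y^{*t}$ is a probability vector over $C$ classes, for instance a one-hot label. For each example, with $y_0=x$ and for $k=1,\dots,K$, DRTP performs
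\begin{equation}\label{drtp}
\begin{aligned}
z_k&\leftarrow W_ky_{k-1}+b_k, & W_k&\leftarrow W_k+\eta\,\big(B_k^\top y^*\odot f'(z_k)\big)\,y_{k-1}^\top,\\
y_k&\leftarrow f(z_k), & b_k&\leftarrow b_k+\eta\,\big(B_k^\top y^*\odot f'(z_k)\big),
\end{aligned}
\end{equation}
the left column being evaluated first. The entries of the fixed matrices $B_k\in\R^{C\times n}$ are independent and uniform on $[-1,1]$. We write $\avg$ for the average over $t=1,\dots,T$, $|\cdot|$ for the Euclidean norm and $\one$ for the all-ones vector.

\subsection{Saturation turns a fixed learning signal into an error signal}

Consider a unit whose column in $B_k$ is $\beta$, so that its learning signal is $\beta\cdot y^*$. Suppose that the previous layer encodes a forecast $p$ of the target, and that the unit is driven by the same projection of this forecast, with a large gain $\lambda$.

\stmt{Lemma 1} If $z=\lambda\,\beta\cdot p$ and $e=y^*-p$, then
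\begin{equation}\label{identity}
\underbrace{(\beta\cdot y^*)f'(z)}_{\text{DRTP}}=\underbrace{(\beta\cdot e)f'(z)}_{\text{DFA}}+\frac{zf'(z)}{\lambda}.
\end{equation}

\noindent\textit{Proof.} We have $\beta\cdot y^*=\beta\cdot e+z/\lambda$. \qed

\medskip
As $zf'(z)$ is bounded, the two modulatory signals differ by $O(1/\lambda)$. The unit is saturated except where $\beta\cdot p\approx0$, and there the projected target is the projected error, magnitude included. This is related to the representation of proper losses as mixtures of cost-sensitive classification losses~\cite{Schervish}, which underlies the probing reduction of~\cite{LZ}. Here the random vectors $\beta$ play the role of the costs.

\subsection{An aligned initialization passes a forecast from layer to layer}\label{sec:init}

Write each column of $B_k$ as $\beta=\theta\one+a$ with $a\perp\one$. We call the unit \emph{tuned} if $|\theta|\le\frac12$ and $|a|\le\frac14$, and a \emph{relay} unit otherwise. Each relay unit draws a random threshold $\vartheta$ and a sparse random vector $\omega\in\R^{C+d}$, whose last $d$ entries are denoted by $\bar\omega$. The \emph{state} $v_k=(p_k,\xi_k)$ of layer $k$ is the following fixed affine function of its outputs:
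\begin{equation}\label{readout}
p_k=\frac{\one}{C}+\frac{\kappa}{n}\sum_{j\text{ tuned}}a_j\,y_{k,j},\qquad
\xi_k=\frac{\kappa'}{n}\sum_{j\text{ relay}}\bar\omega_j\,y_{k,j},\qquad
v_0=(\one/C,\,x).
\end{equation}
The law of $(\vartheta,\omega)$ and the normalizations $\kappa,\kappa'$ are given in Section~\ref{sec:methods}. The initial weights and bias of a unit of layer $k$ are those for which its pre-activation is $\zeta(v_{k-1})$, where, for $v=(p,\xi)$,
\begin{equation}\label{init}
\zeta(v)=\lambda\,\beta\cdot p\quad\text{(tuned)},\qquad
\zeta(v)=\lambda\,(\vartheta+\omega\cdot v)\quad\text{(relay)}.
\end{equation}
Each initial weight matrix thus has rank at most $C+d$ and does not depend on the data. From then on, all weights and biases follow~\eqref{drtp} with a common learning rate.

We call $p_k$ the \emph{forecast} of layer $k$, and $p_K$ is the output of the network. The forecast $p_k^t$ does not depend on the current target $y^{*t}$. The error $e_k=y^*-p_k$ appears only in the analysis.

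\subsection{DRTP yields multicalibrated layers on every data stream}

For an integer $r\ge1$, the multicalibration error of layer $k$ is
\[
\MC_k=\sup_{I,F}\ \avg\big[\,e_k\cdot F(p_k,x_I)\,\big].
\]
Here $I$ ranges over the sets of $r$ input coordinates, and $F:\R^{C+r}\to\R^C$ over the $1$-Lipschitz functions with $|F|\le1$.

When $C=2$, we write $\pp$ and $\yy$ for the first entries of $p$ and $y^*$. A \emph{smooth proper loss} is a function $\ell_H(\yy,\pp)=H(\pp)+(\yy-\pp)H'(\pp)$, where $H:\R\to\R$ is concave and $|H''|,|H'''|\le1$.

\stmt{Theorem} For all $C\ge2$ and $r\ge1$, there is a constant $c$ with the following property. Let $d\ge r$ and $\varepsilon,\delta\in(0,1)$, and choose integers
\[
\lambda\ge c\,d^{2r}\varepsilon^{-4(C+r+2)},\qquad K=\lambda^7,\qquad n\ge\lambda^{20}\log(2/\delta).
\]
With probability at least $1-\delta$ over the matrices $B_k$ and the initialization~\eqref{init}, for every $T\ge\lambda^2$ and every stream of length $T$, DRTP with $\eta=\lambda^{-9/2}/(nT)$ satisfies:
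\begin{itemize}
\item[(i)] $\frac1K\sum_{k=1}^K\MC_k\le\varepsilon$;
\item[(ii)] $\avg|e_K|^2\le\avg|e_k|^2+\varepsilon$ for every $k\le K$;
\item[(iii)] if $C=2$, then $\avg\ell_H(\yy,\pp_K)\le\avg\ell_H(\yy,\pp_k)+\varepsilon$ for every $k\le K$ and every smooth proper loss.
\end{itemize}

By (i), all but a fraction $\sqrt\varepsilon$ of the layers have $\MC_k\le\sqrt\varepsilon$. Parts (ii) and (iii) carry their performance to the last layer. The network size does not depend on $T$, and the stream may be chosen with full knowledge of the weights.

Lemma~1 alone does not give this result. The input of each layer drifts while the upstream layers learn. Moreover, only a fraction $O(1/\lambda)$ of the tuned units is plastic for a given example, so the useful signal is itself small, and a termwise bound on the last term of~\eqref{identity} is too weak. The proof, given in Supplementary Note~1, rests on an inequality that holds along every trajectory: up to small terms, each layer lowers the cumulative squared error by a multiple of the squared norm of its accumulated DFA update. As the squared error is bounded, these updates are small in most layers, and this forces multicalibration.

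\subsection{The last layer learns under any input distribution}

Let $\mathcal H_r$ be the convex hull of the $1$-Lipschitz functions $[-1,1]^d\to[-1,1]$ that depend on at most $r$ coordinates. It contains $x\mapsto w\cdot x$ for $\|w\|_1\le1$, and every polynomial of degree $r$ after rescaling. The corollaries hold on the event of the theorem and are proven in Supplementary Note~2. For i.i.d.\ examples, $\E\avg$ is the expected test performance after a uniformly random number of updates.

For a loss $\ell(\yy,s)$ and $\qq\in\R$, let $s_\ell(\qq)$ be the smallest action minimizing $\qq\,\ell(1,s)+(1-\qq)\ell(0,s)$. The \emph{decision} of the network is $s_\ell(\pp_K+\varepsilon^{1/3}Z)$, where $Z$ is an independent standard Gaussian. It plays no role in training.

\stmt{Corollary 1} Let $C=2$, with labels $\yy\in\{0,1\}$.
\begin{itemize}
\item[(a)] \emph{Omniprediction.} Let $\ell:\{0,1\}\times[-1,1]\to[0,1]$ be convex, continuously differentiable and $1$-Lipschitz in the action. On every stream, the average expected loss of the decisions is at most $\inf_{h\in\mathcal H_r}\avg\ell(\yy,h(x))+O(\varepsilon^{1/3})$.
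\item[(b)] \emph{Single-index models.} Let the examples be i.i.d.\ with $\E[\yy\mid x]=\varphi(h(x))$, where $h\in\mathcal H_r$ and $\varphi:[-1,1]\to[0,1]$ is nondecreasing and $\Lambda$-Lipschitz, $\Lambda\ge1$. Then $\E\avg(\pp_K-\varphi(h(x)))^2=O(\Lambda\sqrt\varepsilon)$.
\item[(c)] \emph{Massart noise.} Let the examples be i.i.d., and let $h\in\mathcal H_r$ satisfy $|h(x)|\ge\gamma>0$ almost surely. Suppose that, given $x$, the label differs from $1_{h(x)>0}$ with probability at most $\nu<\frac12$. Then the decisions for the zero-one loss have expected average error at most $\nu+O(\sqrt{\varepsilon/\gamma}+\varepsilon^{1/3})$.
\end{itemize}

One network and one training rule serve all these tasks, without knowledge of $\ell$, $h$ or $\varphi$. The tasks themselves are known to be tractable, and our deductions adapt arguments from~\cite{Omni} for (a), from~\cite{Gollakota} for (b) and from~\cite{DGT,CKMY} for (c).

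\subsection{DRTP makes use of depth}

Let $d$ be even and $x$ uniform on $\{0,1\}^d$. For an integer-valued function $N$, consider binary labels with $\E[\yy\mid x]=P_N(x)=\frac2d\lfloor N(x)/2\rfloor$. We use
\[
N_S(x)=\sum_{i\in S}x_i\quad(S\subseteq\{1,\dots,d\}),\qquad N_\circ(x)=\sum_{i\le d/2}x_ix_{i+d/2}.
\]

\stmt{Corollary 2} With $C=r=2$ and $\varepsilon=d^{-6}$, the network learns each of these targets with $\E\avg(\pp_K-P_N)^2=O(d^{-3})$, using $\mathrm{poly}(d)$ units and examples. In contrast, for large $d$:
\begin{itemize}
\item[(a)] for any $2^{d-2}$ fixed features, there is a set $S$ such that all their linear combinations have mean squared error at least $1/(8d^2)$ on $P_{N_S}$;
\item[(b)] every network $c_0+\sum_{j\ge1}c_j\tanh(w_j\cdot x+b_j)$ with $\sum_{j\ge0}|c_j|\le2^{d/10}$ has mean squared error at least $1/(8d^2)$ on $P_{N_\circ}$.
\end{itemize}

Part (a) covers frozen hidden layers of any depth followed by a linear readout. Part (b) holds however the network is trained, including by BP.

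As the theorem holds for every stream, it also holds when the inputs come from other networks that are still learning. Consider a known rooted tree of height $D$, with at most $A$ children per node and one input coordinate at each leaf. For a leaf $u$, let $P_u=x_u$. For an internal node, let $P_u$ be the conditional expectation of $y^*$ given the inputs below $u$. We place one copy of the network at each internal node, connect it to its children (Section~\ref{sec:methods}), and train all copies simultaneously with~\eqref{drtp}.

\stmt{Corollary 3} Let $C$ and $A$ be fixed and let the examples be i.i.d. Suppose that each internal $P_u$ is a $\Lambda$-Lipschitz function of the values $P_{u'}$ at its children, $\Lambda\ge1$. If the event of the theorem holds for every copy, the output at the root satisfies
\[
\E\avg\big|p_{\rm root}-\E[y^*\mid x]\big|^2=O\big(D\,(A\Lambda^2)^D\,\varepsilon\big).
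\]

For constant $\Lambda$ and logarithmic height, the Bayes posterior is thus learned in polynomial time. An example is a uniform binary label broadcast down the tree through unknown symmetric channels whose correlations are bounded away from $0$ and $\pm1$. In that case, the functions learned at the nodes are the upward belief propagation messages, up to affine rescaling.

\section{Discussion}

The error magnitude need not be delivered to the hidden layers. In the networks studied here, the forward pass selects the units for which the fixed signal is already the right one. The error sign need not be known in advance either, since the theorem allows targets anywhere in the probability simplex. Saturation, which~\cite{Frenkel} identified as the mechanism that stops learning, is here also the mechanism that assigns credit.

The main restriction is the initialization. Without a trained output layer, some dependence on the $B_k$ is unavoidable. Indeed, relabeling the classes amounts to permuting the rows of every $B_k$. If the initial weights and the readout were independent of these matrices, relabeling would not change the law of the output, and the accuracy averaged over relabelings would be $1/C$. This argument does not cover independent random weights followed by a trained output layer, which is the experimental setting of~\cite{Frenkel}. We prove nothing about that setting.

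The bounds are also far from practical. Their degree is large and grows with $C$ and $r$, and we do not show that so many layers are necessary. Finally, multicalibration is obtained for most layers, while the last layer is only shown to inherit their loss guarantees.

\section{Materials and Methods}\label{sec:methods}

\paragraph{Tuned units.} Let $\Pi$ be the orthogonal projector onto $\one^\perp$, and let $\pi_0$ be the probability that a unit is tuned. The cylinder $\{|\theta|\le\frac12,\ |a|\le\frac14\}$ lies in $[-\frac34,\frac34]^C$, so $0<\pi_0<1$. For a tuned unit, $\theta$ and $a$ are independent, $\theta$ is uniform on $[-\frac12,\frac12]$, and $a$ is uniform in a ball of $\one^\perp$. We define $\kappa$ by $2\kappa\,\E[1_{\rm tuned}\,aa^\top]=\Pi$. With $\Gamma=1+\kappa/4$, every forecast lies in the convex set
\[
\mathcal P=\{p\in\R^C:\ \one\cdot p=1,\ |p|\le\Gamma\}.
\]

\paragraph{Relay units.} Let $m=C+r$ and $\rho=1/(4\Gamma+8\sqrt r)$. Independently of everything else, each relay unit draws $\vartheta$ uniformly on $[-\frac12,\frac12]$ and a uniform set $I$ of $r$ input coordinates. It then draws $\omega$ uniformly on the sphere of radius $\rho$ in the $m$ coordinates $(p,\xi_I)$, the other entries being zero. Thus $|\omega\cdot v|\le\frac14$ on $\mathcal V=\mathcal P\times[-2,2]^d$. We set $\kappa'=md/(2(1-\pi_0)r\rho^2)$, so that
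\begin{equation}\label{kappap}
2\kappa'\,\E\big[1_{\rm relay}\,\bar\omega\,(\omega\cdot v)\big]=\xi\qquad\text{for all }v=(p,\xi).
\end{equation}

\paragraph{Tree-shaped networks.} The input of the copy at a node is the concatenation of the outputs of its children, divided by $\Gamma$, where the output of a leaf is its input coordinate. We take $r$ equal to the dimension of this input, which is at most $AC$. The affine readouts of the children are folded into the initial weights, so the first layer of the copy is directly connected to their last layers. All copies share $\lambda$, $n$ and $\eta$.

\section*{Supplementary Note 1.\quad Detailed proof of the theorem}

Constants in $O(\cdot)$ depend only on $C$ and $r$. Let $\tau=\lambda^{-9/2}$, so that
\[
\eta=\frac{\tau}{nT},\qquad \tau K=\lambda^{5/2},\qquad \tau^2K=\lambda^{-2}.
\]
By taking $c$ large, we may assume that $\lambda$ exceeds any given constant, that $d\le\lambda\le n$, and that $e^{-\lambda/2}\le\tau^2$.

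\stmt{Network dynamics} Let $\phi_k^t=n^{-1/2}(y_{k-1}^t,1)$, so that $|\phi_k^t|^2\le2$. For a unit $j$ of layer $k$, let $\zeta_j^t=\zeta_j(v_{k-1}^t)$. Summing the updates~\eqref{drtp} gives the exact relation
\[
z_{k,j}^t=\zeta_j^t+\frac\tau T\sum_{s<t}(\beta_j\cdot y^{*s})\,f'(z_{k,j}^s)\;\phi_k^s\cdot\phi_k^t .
\]
As $|\beta_j\cdot y^{*s}|\le1$, we have $|z_{k,j}^t-\zeta_j^t|\le2\tau$. Since $f''$ is bounded, it follows that
\begin{equation}\label{taylor}
y_{k,j}^t=f(\zeta_j^t)+\tau f'(\zeta_j^t)\,u_j^t\cdot\phi_k^t+O(\tau^2),\qquad
u_j^t=\frac1T\sum_{s<t}(\beta_j\cdot y^{*s})f'(\zeta_j^s)\,\phi_k^s .
\end{equation}
All quantities are evaluated along the actual trajectory of the network.

Averaging over a uniform threshold produces the odd function $\chi(s)=\frac12\int_{-1/2}^{1/2}f(\lambda(\theta+s))\,d\theta$. Its derivative is $\chi'(s)=\frac12[f(\lambda(s+\frac12))-f(\lambda(s-\frac12))]$. Hence $0\le\chi'\le1$ and $\int|\chi''|\le2$, and
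\begin{equation}\label{chi}
|\chi(s)-s|\le e^{-\lambda/2},\qquad \chi'(s)\ge\tfrac12,\qquad|\chi''(s)|\le2\qquad\text{for }|s|\le\tfrac14 .
\end{equation}
The mean action of an untrained layer on a forecast $p\in\mathcal P$ is
\[
\Phi(p)=\frac\one C+\kappa\,\E[1_{\rm tuned}\,a\,f(\lambda\beta\cdot p)]=\frac\one C+2\kappa\,\E[1_{\rm tuned}\,a\,\chi(a\cdot p)],
\]
and its Jacobian along $\mathcal P$ is
\[
J(p)=\kappa\lambda\,\E[1_{\rm tuned}\,aa^\top f'(\lambda\beta\cdot p)]=2\kappa\,\E[1_{\rm tuned}\,aa^\top\chi'(a\cdot p)].
\]

\stmt{Lemma 2} On $\mathcal P$, we have $0\preceq J\preceq\Pi$ and $J^+J=\Pi$, and the pseudo-inverse $J^+$ is $O(1)$-bounded and $O(1)$-Lipschitz. For every target $y^*$ and every $p\in\mathcal P$, we have $\Phi(y^*)=y^*+O(\tau^2)$ and
\[
|y^*-\Phi(p)|^2+|\Phi(p)-p|^2\le|y^*-p|^2+O(\tau^2).
\]

\noindent\textit{Proof.} The bounds $0\preceq J\preceq\Pi$ follow from $0\le\chi'\le1$. Restricting the expectation to $|a|\le1/(4\Gamma)$ and using~\eqref{chi} gives $J\succeq c'\Pi$ for a constant $c'>0$. The derivative of $J$ is $O(\E[1_{\rm tuned}|\chi''(a\cdot p)|])$. If $|\Pi p|\le1$, this is $O(1)$ by~\eqref{chi}. Otherwise $a\cdot p$ has density $O(1)$, and it is again $O(1)$ because $\int|\chi''|\le2$. The claims on $J^+$ follow.

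As $|a\cdot y^*|\le\frac14$, equation~\eqref{chi} gives $\Phi(y^*)=\one/C+\Pi y^*+O(\tau^2)=y^*+O(\tau^2)$. Let $e=y^*-p$, and let $\bar J$ be the mean of $J$ on the segment from $p$ to $y^*$. Then $y^*-\Phi(p)=\bar Je+O(\tau^2)$ and $\Phi(p)-p=e-\bar Je+O(\tau^2)$. Since $\bar J$ is symmetric with eigenvalues in $[0,1]$, we have $|\bar Je|^2+|e-\bar Je|^2\le|e|^2$. \qed

\stmt{Lemma 3} With probability at least $1-\delta$, in every layer and for all $v,v'\in\mathcal V$, the average over the $n$ units of each entry of the following quantities is within $\tau^2$ of its expectation:
\[
\begin{gathered}
1_{\rm tuned}\,a\,f(\zeta(v)),\qquad 1_{\rm tuned}\,aa^\top f'(\zeta(v)),\qquad 1_{\rm tuned}\,(1+\zeta(v)^2)f'(\zeta(v))^2,\\
1_{\rm relay}\,\bar\omega\,f(\zeta(v)),\qquad 1_{\rm relay}\,\bar\omega\beta^\top f'(\zeta(v))f'(\zeta(v')),\qquad 1_{\rm relay}\,f(\zeta(v))f(\zeta(v')).
\end{gathered}
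\]

\noindent\textit{Proof.} There are $O(d)$ entries per layer. Each is $O(1)$-bounded and $O(\lambda)$-Lipschitz in $(v,v')$ for the maximum norm. It thus suffices to obtain accuracy $\tau^2/2$ on a net of $\mathcal V^2$ with mesh of order $\tau^2/\lambda$, which has $\exp(O(d\log\lambda))$ points. The units are i.i.d.\ and $n\tau^4\ge\lambda^2\log(2/\delta)$. By Hoeffding's inequality and a union bound, the failure probability is at most $\exp(O(\lambda\log\lambda)-\Omega(\lambda^2\log(2/\delta)))\le\delta$. \qed

\medskip
This event does not involve the stream. We assume it from now on, and the rest of the proof is deterministic.

\stmt{Lemma 4} For all $k$ and $t$, we have $\|\xi_k^t-x^t\|_\infty=O(1/\lambda)$. In particular, $v_k^t\in\mathcal V$.

\medskip\noindent\textit{Proof.} We use induction on $k$. Suppose that $v_{k-1}^t\in\mathcal V$ for all $t$. By~\eqref{readout}, \eqref{taylor} and $\kappa'=O(d)$, we have entrywise
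\[
\xi_k^t=\frac{\kappa'}n\sum_{j\text{ relay}}\bar\omega_jf(\zeta_j^t)
+\frac{\tau\kappa'}T\sum_{s<t}(\phi_k^s\cdot\phi_k^t)\Big[\frac1n\sum_{j\text{ relay}}\bar\omega_j\beta_j^\top f'(\zeta_j^s)f'(\zeta_j^t)\Big]y^{*s}+O(d\tau^2).
\]
The first term is $\xi_{k-1}^t+O(d\tau^2)$ by Lemma~3, \eqref{chi} and~\eqref{kappap}. For a relay unit, $\beta$ is symmetric and independent of $(\vartheta,\omega)$. The fifth quantity of Lemma~3 therefore has zero expectation for all $v,v'$, and the entries of the bracket are at most $\tau^2$ in absolute value. Each layer thus changes $\xi$ by $O(d\tau^2)$. The accumulated change is $O(dK\tau^2)=O(1/\lambda)\le1$, which closes the induction. \qed

\stmt{Accumulated updates} For a tuned unit $j$ of layer $k$, define
\[
g_{k,j}^t=(a_j\cdot e_{k-1}^t)f'(\zeta_j^t)\,\phi_k^t,\qquad q_{k,j}^t=\lambda^{-1}\zeta_j^tf'(\zeta_j^t)\,\phi_k^t .
\]
These are the DFA part and the spurious part of the update. For $1\le t\le T+1$, let $G_k^t=\frac1T\sum_{s<t}g_k^s$ and $Q_k^t=\frac1T\sum_{s<t}q_k^s$. As $\one\cdot e_{k-1}^t=0$, Lemma~1 gives $u_j^t=G_{k,j}^t+Q_{k,j}^t$.

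We use the inner product $\langle g,g'\rangle=\frac1n\sum_{j\text{ tuned}}g_j\cdot g'_j$ and its norm $\|\cdot\|$. Integrating over $\theta$ shows that the third quantity of Lemma~3 has expectation $O(1/\lambda)$. Therefore
\begin{equation}\label{sizes}
\|g_k^t\|=O(\lambda^{-1/2}),\qquad\|q_k^t\|=O(\lambda^{-3/2}).
\end{equation}
Finally, let
\[
M^2=\max_{1\le t\le T+1}\frac1K\sum_{k=1}^K\|G_k^t\|^2,\qquad S_k^t=|\Phi(p_{k-1}^t)-p_{k-1}^t| .
\]

\stmt{Lemma 5} We have $M=O(\lambda^{-5/4})$ and $\sum_{k}\avg S_k^2=O(1)$.

\medskip\noindent\textit{Proof.} By~\eqref{readout}, \eqref{taylor} and Lemma~3,
\begin{equation}\label{step}
p_k^t=\Phi(p_{k-1}^t)+\tau U_k^t+O(\tau^2),\qquad U_k^t=\frac\kappa n\sum_{j\text{ tuned}}a_jf'(\zeta_j^t)\,(u_j^t\cdot\phi_k^t).
\end{equation}
Here $|U_k^t|=O(1)$ and $e_{k-1}^t\cdot U_k^t=\kappa\langle g_k^t,G_k^t+Q_k^t\rangle$. Expanding the square gives
\[
|e_k^t|^2=|y^{*t}-\Phi(p_{k-1}^t)|^2-2\tau\,e_{k-1}^t\cdot U_k^t+O(\tau S_k^t+\tau^2).
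\]
We apply Lemma~2 and bound $O(\tau S_k^t)$ by $\frac12(S_k^t)^2+O(\tau^2)$, which yields
\begin{equation}\label{descent}
|e_k^t|^2\le|e_{k-1}^t|^2-\tfrac12(S_k^t)^2-2\kappa\tau\,\langle g_k^t,G_k^t+Q_k^t\rangle+O(\tau^2).
\end{equation}

Fix $t_0\le T+1$. Expanding $\|G_k^{t_0}\|^2$, and exchanging the two time sums in the term that contains $Q$, gives the identity
\begin{equation}\label{parts}
\frac2T\sum_{t<t_0}\langle g_k^t,G_k^t+Q_k^t\rangle=\|G_k^{t_0}\|^2-\frac1{T^2}\sum_{t<t_0}\|g_k^t\|^2+\frac2T\sum_{t<t_0}\langle q_k^t,\,G_k^{t_0}-G_k^{t+1}\rangle .
\end{equation}
The spurious part is now paired with the accumulated updates $G$, and no longer with the individual updates $g$. The right-hand side is at least $\|G_k^{t_0}\|^2-R_k^{t_0}$, where
\[
R_k^{t_0}=\frac1{T^2}\sum_{t<t_0}\|g_k^t\|^2+\frac2T\sum_{t<t_0}\|q_k^t\|\,\big(\|G_k^{t_0}\|+\|G_k^{t+1}\|\big).
\]
By the Cauchy--Schwarz inequality, $\sum_k\|G_k^t\|\le KM$ for each $t$. With~\eqref{sizes} and $T\ge\lambda^2$, this gives
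\begin{equation}\label{rem}
\tau\sum_kR_k^{t_0}=O\big(\tau K(\lambda^{-3}+\lambda^{-3/2}M)\big)=O(\lambda^{-1/2}+\lambda M).
\end{equation}
Now sum~\eqref{descent} over all layers and over $t<t_0$, and divide by $T$. The squared errors telescope and $|e_0^t|\le1$, so
\[
\kappa\tau\sum_k\|G_k^{t_0}\|^2+\frac1{2T}\sum_k\sum_{t<t_0}(S_k^t)^2\le1+O(\lambda^{-1/2}+\lambda M).
\]
At the time $t_0$ that attains $M$, this reads $\lambda^{5/2}M^2=O(1+\lambda M)$, whence $M=O(\lambda^{-5/4})$. Taking $t_0=T+1$ then gives the second claim. \qed

\medskip
The last lemma is a standard Fourier argument in the style of~\cite{Barron}.

\stmt{Lemma 6} Let $F:\R^m\to[-1,1]$ be $1$-Lipschitz and $\sigma\in(0,1)$. Let $\vartheta$ and $\omega$ be independent and uniform on $[-\frac12,\frac12]$ and on the sphere of radius $\rho$ in $\R^m$. There is a function $\psi$ with $|\psi|=O(\sigma^{-m-1})$ such that, for $|w|\le1/(4\rho)$,
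\[
F(w)=\E\big[\psi(\vartheta,\omega)\,f(\lambda(\vartheta+\omega\cdot w))\big]+O(\sigma+\sigma^{-m-1}/\lambda).
\]

\noindent\textit{Proof.} Multiply $F$ by a fixed smooth compactly supported function equal to $1$ on the ball $|w|\le1/(4\rho)$. The product is $O(1)$-Lipschitz, and its Fourier transform $\hat F$ is $O(1)$. Convolving it with a Gaussian of standard deviation $\sigma$ changes it by $O(\sigma)$. By Fourier inversion in polar coordinates, the result equals $\E_\omega F_\omega(\omega\cdot w)$, where
\[
F_\omega(s)=c_{m,\rho}\,\mathrm{Re}\int_0^\infty\hat F(\varrho\omega)\,e^{-\sigma^2\rho^2\varrho^2/2}\,e^{i\varrho s}\,\varrho^{m-1}d\varrho .
\]
Both $F_\omega$ and $F_\omega'$ are $O(\sigma^{-m-1})$. This remains true after multiplying $F_\omega$ by a fixed smooth function that equals $1$ on $[-\frac14,\frac14]$ and vanishes at $\pm\frac12$. Then, for $|s|\le\frac14$,
\[
F_\omega(s)=\frac12\int_{-1/2}^{1/2}F_\omega'(-\vartheta)\,\sign(\vartheta+s)\,d\vartheta .
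\]
Take $\psi=\frac12F_\omega'(-\vartheta)$ and use $\int|\sign(z)-f(\lambda z)|\,dz=O(1/\lambda)$. \qed

\stmt{Proof of the theorem, part (i)} Fix $1\le k<K$, and let $\tilde e^t=J(p_k^t)e_k^t$ and $X_k=\lambda\|G_{k+1}^{T+1}\|+\tau$. Summing over the tuned units of layer $k+1$,
\[
\frac{\kappa\lambda}n\sum_ja_j\,(G_{k+1,j}^{T+1})^\top=\avg\Big[\Big(\frac{\kappa\lambda}n\sum_ja_ja_j^\top f'(\zeta_j)\Big)e_k\,\phi_{k+1}^\top\Big].
\]
The left-hand side has Frobenius norm $O(X_k)$. By Lemma~3, the matrix in parentheses is $J(p_k)+O(\lambda\tau^2)$. Hence $\avg[\tilde e\,\phi_{k+1}^\top]$ has Frobenius norm $O(X_k)$. Keep only its columns indexed by the relay units $i$ of layer $k$, and use $y_{k,i}=f(\zeta_i(v_{k-1}))+O(\tau)$. This gives
\[
\frac1n\sum_{i\text{ relay}}\big|\avg[\tilde e\,f(\zeta_i(v_{k-1}))]\big|^2=O(X_k^2).
\]
Expand the square as a double sum over time. By the sixth quantity of Lemma~3, the average over units can be replaced, at a cost $O(\tau^2)$, by the expectation over a fresh unit, the trajectory being held fixed. A fresh unit is a relay unit with a given set $I$ with probability at least $(1-\pi_0)d^{-r}$. So, for every $I$,
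\begin{equation}\label{feat}
\E_{\vartheta,\omega}\Big[\,\big|\avg[\tilde e\,f(\lambda(\vartheta+\omega\cdot v_{k-1}))]\big|\ \Big|\ I\Big]=O(d^{r/2}X_k).
\end{equation}

Let $(I,F)$ be a test in the definition of $\MC_k$. Set $\tilde F(p,w)=J(p)^+F(p,w)$ for $p\in\mathcal P$, and extend it to all $p$ through the nearest-point projection onto $\mathcal P$. By Lemma~2, $\tilde F$ is $O(1)$-bounded and $O(1)$-Lipschitz, and $e_k\cdot F(p_k,x_I)=\tilde e\cdot\tilde F(p_k,x_I)$. By~\eqref{step} and Lemma~4, replacing the argument $(p_k,x_I)$ by $(p_{k-1},\xi_{k-1,I})$ costs $O(S_k+1/\lambda)$. The new argument has norm at most $\Gamma+2\sqrt r=1/(4\rho)$. Applying Lemma~6 to each entry of $\tilde F$, and then~\eqref{feat}, we obtain
\[
\MC_k=O\big(\sigma+\sigma^{-m-1}(d^{r/2}X_k+1/\lambda)+\avg S_k\big).
\]
By Lemma~5, the mean of $X_k$ over the layers is $O(\lambda^{-1/4})$, and that of $\avg S_k$ is $O(K^{-1/2})$. The last layer has $\MC_K=O(1)$. Altogether,
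\[
\frac1K\sum_{k=1}^K\MC_k=O\big(\sigma+\sigma^{-m-1}d^{r/2}\lambda^{-1/4}\big).
\]
Take for $\sigma$ a small constant multiple of $\varepsilon$. As $\lambda\ge c\,d^{2r}\varepsilon^{-4(m+2)}$, the bound is at most $\varepsilon$ when $c$ is large. \qed

\stmt{Part (ii)} Average~\eqref{descent} over time and sum it over the layers $k+1,\dots,K$. By~\eqref{parts}, \eqref{rem} and Lemma~5,
\[
\avg|e_K|^2-\avg|e_k|^2\le O(\lambda^{-1/2}+\lambda M+\tau^2K)=O(\lambda^{-1/4})\le\varepsilon.
\]
\qed

\stmt{Part (iii)} Let $w=-H''$, which is $1$-Lipschitz with values in $[0,1]$. We have $\partial_\pp\ell_H=-(\yy-\pp)w(\pp)$, so the loss is nondecreasing as $\pp$ moves away from $\yy$. By Lemma~2, the first entry of $\Phi$ is a nondecreasing $1$-Lipschitz function of $\pp$ that fixes $\yy$ up to $O(\tau^2)$. It therefore lies within $O(\tau^2)$ of the segment between $\yy$ and $\pp$, and applying $\Phi$ raises the loss by at most $O(\tau^2)$. A Taylor expansion based on~\eqref{step} now gives, at each time,
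\[
\ell_H(\yy,\pp_k)\le\ell_H(\yy,\pp_{k-1})-\frac{\kappa\tau}2\,w(\pp_{k-1})\,\langle g_k,G_k+Q_k\rangle+O(\tau S_k+\tau^2).
\]

The weight $w(\pp_{k-1})$ varies in time, but it can be traded for a fixed weight per unit. Write $a_j=\alpha_j(1,-1)$, where $\alpha_j\ne0$ almost surely, and let $\mu_j=\frac12-\theta_j/(2\alpha_j)$. Then $\zeta_j=2\lambda\alpha_j(\pp_{k-1}-\mu_j)$ and $a_j\cdot e_{k-1}=2\alpha_j(\yy-\pp_{k-1})$, so that
\[
|w(\pp_{k-1})-w(\mu_j)|\;|g_{k,j}|\le|\yy-\pp_{k-1}|\;|q_{k,j}| .
\]
With $\langle g,g'\rangle_w=\frac1n\sum_{j\text{ tuned}}w(\mu_j)\,g_j\cdot g'_j$, it follows from~\eqref{sizes} that
\[
w(\pp_{k-1})\langle g_k,G_k+Q_k\rangle=\langle g_k,G_k+Q_k\rangle_w+O(\lambda^{-3/2}\|G_k\|+\lambda^{-3}).
\]
The form $\langle\cdot,\cdot\rangle_w$ is time-independent, positive semidefinite and dominated by $\langle\cdot,\cdot\rangle$. Identity~\eqref{parts} holds for it and gives $2\avg\langle g_k,G_k+Q_k\rangle_w\ge-R_k^{T+1}$. Between any layer and the last one, the average loss thus increases by at most
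\[
O\Big(\tau\sum_kR_k^{T+1}+\tau K(\lambda^{-3/2}M+\lambda^{-3})+\tau\sqrt K+\tau^2K\Big)=O(\lambda^{-1/4})\le\varepsilon,
\]
where we used~\eqref{rem} and Lemma~5. \qed

\section*{Supplementary Note 2.\quad Proofs of the corollaries}

\stmt{Two observations for $C=2$} Let $h\in\mathcal H_r$, and let $F_0,F_1$ be bounded by $L$ and $L$-Lipschitz on the range of $\pp$. By linearity in $h$, and since a test on a compact convex set extends through the nearest-point projection,
\begin{equation}\label{test}
\big|\avg\big[(\yy-\pp_k)\,(F_1(\pp_k)h(x)+F_0(\pp_k))\big]\big|=O(L\cdot\MC_k).
\end{equation}

Next, let $\ell$ take values in $[0,1]$ and put $\sigma=\varepsilon^{1/3}$. The function $H_0(\qq)=\min_s[\qq\,\ell(1,s)+(1-\qq)\ell(0,s)]$ is concave and $1$-Lipschitz. Wherever it is differentiable, $\ell(\yy,s_\ell(\qq))=H_0(\qq)+(\yy-\qq)H_0'(\qq)$. Its smoothing $H(\pp)=\E H_0(\pp+\sigma Z)$ is concave with $|H''|,|H'''|=O(\sigma^{-2})$, and
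\[
\E_Z\,\ell(\yy,s_\ell(\pp+\sigma Z))=\ell_H(\yy,\pp)+O(\sigma).
\]
Part (iii), applied to a constant multiple of $\sigma^2H$, therefore gives, for every $k$,
\begin{equation}\label{transfer}
\avg\E_Z\,\ell(\yy,s_\ell(\pp_K+\sigma Z))\le\avg\E_Z\,\ell(\yy,s_\ell(\pp_k+\sigma Z))+O(\varepsilon^{1/3}).
\end{equation}

\stmt{Proof of Corollary 1} (a) Choose $k$ with $\MC_k\le\varepsilon$. Let $s=s_\ell(\qq)$ and $\ell'_\yy=\partial_s\ell(\yy,s)$. Optimality of $s$ gives $(\qq\ell_1'+(1-\qq)\ell_0')(h-s)\ge0$ for all $h\in[-1,1]$. By convexity,
\[
\ell(\yy,h)-\ell(\yy,s)\ge\ell'_\yy\,(h-s)\ge(\yy-\qq)(\ell_1'-\ell_0')(h-s).
\]
Put $\qq=\pp_k+\sigma Z$ and integrate over $Z$. The right-hand side becomes $(\yy-\pp_k)(F_1(\pp_k)h+F_0(\pp_k))+O(\sigma)$. Here $F_0,F_1$ are Gaussian smoothings of bounded functions, hence $O(1/\sigma)$-Lipschitz. Equations~\eqref{test} and~\eqref{transfer} conclude.

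For (b) and (c), use part (i) to fix a layer $k$, independent of the examples, with $\E\,\MC_k\le\varepsilon$. Each forecast depends only on the current input and on past examples, so $\yy$ may be replaced by $\E[\yy\mid x]$ in the expectation of the average in~\eqref{test}.

(b) Let $\tilde\varphi(s)=\varphi(s)+\sqrt\varepsilon\,s$ on $[-1,1]$, extended to $\R$ with slope $1$. Its slopes lie in $[\sqrt\varepsilon,2\Lambda]$. Its inverse is thus $\varepsilon^{-1/2}$-Lipschitz, and it is $O(1)$ on the range of $\pp$. Moreover,
\[
(\tilde\varphi(h)-\pp_k)^2\le2\Lambda\,(\tilde\varphi(h)-\pp_k)\,(h-\tilde\varphi^{-1}(\pp_k)).
\]
As $|\tilde\varphi(h)-\E[\yy\mid x]|\le\sqrt\varepsilon$, equation~\eqref{test} gives $\E\avg(\pp_k-\varphi(h))^2=O(\Lambda\sqrt\varepsilon)$. For every layer, this quantity differs from $\E\avg(\yy-\pp_k)^2$ by the same constant $\E(\yy-\varphi(h))^2$. Part (ii) thus transfers the bound to the last layer.

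(c) Let $\Delta(\pp)=\max\{0,\min(\pp,1-\pp)-\nu\}$. Whenever $\Delta(\pp)>0$, the noise condition gives $(\E[\yy\mid x]-\pp)h(x)\ge\gamma\Delta(\pp)$. Equation~\eqref{test} with $F_1=\Delta$ and $F_0=0$ thus yields $\E\avg\Delta(\pp_k)^2=O(\varepsilon/\gamma)$. Let $\pi=\Pr_Z(\pp_k+\sigma Z>\frac12)$, an $O(1/\sigma)$-Lipschitz function of $\pp_k$. The decision based on layer $k$ is wrong with probability
\[
\yy(1-\pi)+(1-\yy)\pi=\min(\pp_k,1-\pp_k)+|2\pp_k-1|\,{\Pr}_Z\big(\sigma Z>|\pp_k-\tfrac12|\big)+(\yy-\pp_k)(1-2\pi).
\]
The first term is at most $\nu+\Delta(\pp_k)$, and the second is $O(\sigma)$. The third has expected average $O(\varepsilon/\sigma)$ by~\eqref{test}. Equation~\eqref{transfer} concludes. \qed

\stmt{Proof of Corollary 2} For each target, $h=N/d$ lies in $\mathcal H_2$. By linear interpolation, $P_N$ is a nondecreasing $2$-Lipschitz function of $h$. The upper bound is then Corollary~1(b). The lower bounds use the decomposition
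\[
P_N=\frac Nd-\frac1{2d}+\frac{(-1)^N}{2d}
\]
and the classical arguments of~\cite{KMS} and~\cite{Hajnal}, respectively.

(a) The features and the affine functions span a space $V$ of dimension at most $2^{d-1}$. The $2^d$ functions $(-1)^{N_S}$ form an orthonormal basis, so the squared norms of their projections onto $V$ sum to $\dim V$. One of them is therefore at squared distance at least $\frac12$ from $V$. The corresponding $P_{N_S}$ is at squared distance at least $1/(8d^2)$.

(b) Index rows by the first half of $x$ and columns by the second half. Then $(-1)^{N_\circ}$ is a Hadamard matrix of order $2^{d/2}$, with operator norm $2^{d/4}$. Hence $|\E[(-1)^{N_\circ}1_R]|\le2^{-d/4}$ for every rectangle $R$, i.e.\ every product of a set of rows and a set of columns.

Given a halfspace, sort the rows so that their sets of accepted columns increase. Cut them into $L$ equal bands, where $L$ is a power of two within a factor $2$ of $2^{d/8}$. In each band, the columns accepted by its first row define a rectangle. The rest of the halfspace has measure at most $1/L$, because the columns added within different bands are disjoint. The correlation of the halfspace with $(-1)^{N_\circ}$ is thus at most $L2^{-d/4}+1/L=O(2^{-d/8})$.

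As $\tanh$ is an average of sign functions, the network has correlation $O(2^{d/10-d/8})$ with $(-1)^{N_\circ}$. The constant $1$ and the products $x_ix_{i+d/2}$ are indicators of rectangles, so $P_{N_\circ}$ has correlation $1/(2d)+O(2^{-d/4})$. By the Cauchy--Schwarz inequality, the mean squared error is at least $(1-o(1))/(4d^2)$. \qed

\stmt{Proof of Corollary 3} Constants may now depend on $A$. Supplementary Note~1 uses only two facts about the presynaptic vector of the first layer: $v_0$ is an affine function of it, and $|\phi_1|^2=O(1)$. Both hold for each copy, with $|\phi_1|^2\le A+1$. The theorem thus applies to the stream produced by its children.

Write $P_u=\Psi_u((P_{u'})_{u'})$, where $u'$ ranges over the children of $u$. By Kirszbraun's extension theorem followed by projection onto the simplex, we may take $\Psi_u$ to be $\Lambda$-Lipschitz on the whole space, with values in the simplex. Let $\hat\Psi$ be its value at the current outputs of the children. For every layer $k$ of the copy at $u$,
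\[
|e_k|^2-|y^*-\hat\Psi|^2\le2\,e_k\cdot(\hat\Psi-p_k).
\]
As $r$ equals the input dimension of the copy, the right-hand side has time average $O(\Lambda\,\MC_k)$. By parts (i) and (ii), the output $p_u$ of the copy satisfies
\[
\avg|y^*-p_u|^2\le\avg|y^*-\hat\Psi|^2+O(\Lambda\varepsilon).
\]
Both $p_u$ and $\hat\Psi$ depend only on past examples and on the current inputs below $u$. Take expectations and subtract $\E|y^*-P_u|^2$ from both sides. With $\mathcal E_u=\E\avg|p_u-P_u|^2$, which is zero at the leaves, we obtain
\[
\mathcal E_u\le\E\avg|\hat\Psi-P_u|^2+O(\Lambda\varepsilon)\le\Lambda^2\sum_{u'}\mathcal E_{u'}+O(\Lambda\varepsilon).
\]
Induction on the height gives the stated bound. \qed

\end{document}
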